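\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\MVar}{MVar}
\DeclareMathOperator{\EMVar}{EMVar}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{question}[definition]{Question}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}

\begin{document}

\title{Nonlinear operations on functions of bounded M-variation\\ and their dependence on the dimension}
\author{Claude}
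\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimatable variation neural networks are modeled on the space $BMV$, which is spanned by the functions that are monotone in each variable. We ask which nonlinear operations preserve this space. We prove that $BMV([0,1]^d)$ is stable under Lipschitz maps exactly if $d=1$, is a lattice exactly if $d\le2$, and is an algebra exactly if $d\le3$. For $d\ge4$ only affine maps preserve it. We also determine the optimal growth of the M-variation of a product in every dimension.
\end{abstract}

{\bf Keywords:} M-variation, monotone function, composition operator, Banach algebra, neural network

{\bf MSC codes:} 26B30, 47H30, 46J10, 35L65

\section{Introduction}\label{sec:intro}

To integrate a neural network with guaranteed accuracy, one needs a norm of the network that can be bounded at reasonable cost. For this purpose Luk\'a\v cov\'a-Medvi\v dov\'a and Schneider \cite{LS} proposed estimatable variation neural networks (EVNNs). These are sums of monotone subnetworks, each increasing towards one orthant. The associated function space is $BMV$. Its seminorm, the M-variation, is the least total oscillation of the summands in such a decomposition.

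In the intended application to hyperbolic conservation laws, the unknown $u$ enters through nonlinear expressions such as the Burgers flux $u^2/2$ or the Kruzhkov entropies $|u-k|$. In \cite{LS} these expressions are treated through their Lipschitz constants and in the larger space $BV$. Whether they belong to $BMV$ is not discussed. Let $H=[0,1]^d$. We say that $F\colon\R\to\R$ \emph{acts} on $BMV(H)$ if $F\circ f\in BMV(H)$ for every $f\in BMV(H)$.

\begin{question}
Which functions act on $BMV(H)$? In particular, is this space closed under products and absolute values?
\end{question}

For $BV\cap L^\infty$ the answer does not depend on $d$. For $BMV$ it changes three times.

\begin{theorem}[Main result]\label{thm:main}
Let $H=[0,1]^d$.
\begin{enumerate}[(i)]
\item All locally Lipschitz functions act on $BMV(H)$ if and only if $d=1$.
\item $BMV(H)$ is closed under absolute values, i.e., it is a lattice, if and only if $d\le2$.
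\item $BMV(H)$ is closed under products if and only if $d\le3$.
\item If $d\ge4$, only affine functions act on $BMV(H)$.
\end{enumerate}
\end{theorem}

All counterexamples are continuous functions, and none can be repaired by changing the composition on a null set. To state our quantitative results, we define for $m,n\in\N$
\[
\Pi_d(m,n)=\sup\{\MVar(fg)\;|\; |f|,|g|\le1,\ \MVar(f)\le m,\ \MVar(g)\le n\}.
\]
The results are summarized below. Only the first row was known, and $\asymp$ denotes equality up to absolute constants.
\begin{center}
\begin{tabular}{|c|l|l|c|}
\hline
$d$ & $F$ acts if & limitation & $\Pi_d(m,n)$\\ \hline
$1$ & $F$ is locally Lipschitz & this is necessary & $\asymp m+n$\\
$2$ & $F$ is convex or $F'$ is Dini continuous & some $F\in C^1$ does not act & $\asymp m+n$\\
$3$ & $F\in W^{4,\infty}_{\rm loc}$ & $F\in W^{2,\infty}_{\rm loc}$ is necessary & $\asymp mn$\\
$\ge4$ & $F$ is affine & this is necessary & $\infty$\\ \hline
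\end{tabular}
\end{center}
For $d=2,3$ we do not characterize the acting functions completely. For $d=2$ the Dini condition is sharp on the scale of logarithmic moduli of continuity. For $d=3$ a gap of two derivatives remains.

After a review of related work, Section~\ref{sec:finite} reduces the problem to finite sets. Section~\ref{sec:products} contains the product estimate for $d\le3$. The planar case, which rests on a duality argument, is treated in Section~\ref{sec:plane}. In Section~\ref{sec:limits} we prove the lower bounds for $d\ge3$. Consequences for fluxes and networks are drawn in Section~\ref{sec:appl}.

\subsection{Nonlinear operations on functions of bounded variation}

For $d=1$ the M-variation is the Jordan variation. Josephy \cite{Jo} proved that exactly the locally Lipschitz functions act in this case.

Differences of two functions that increase towards the same orthant are the functions of bounded variation in the sense of Arzel\`a, see Adams and Clarkson \cite{AC}. They are characterized by their increments along chains, which makes products and Lipschitz compositions easy to handle. The corresponding product rule is used in the proof of \cite[Lemma 2.2]{LS}. It gives no information if the factors are monotone in unrelated directions.

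Bl\"umlinger and Tichy \cite{BT} showed that the functions of bounded Hardy--Krause variation form a Banach algebra in every dimension. Basu and Owen \cite{BO} gave a Lipschitz function of two variables that does not preserve this class.

Pausinger and Svane \cite{PS} associated a variation with an arbitrary family of sets. Aistleitner et al.\ \cite{APST} proved that the resulting space is a Banach algebra if the family is closed under intersections. This is the closest result to ours. The family behind $BMV$, which consists of the monotone sets of all directions, lacks this property for every $d$.

Dahlberg \cite{Da} discovered that only linear functions act on $W^{k,p}(\R^d)$ if $1+1/p<k<d/p$, see also the survey by Bourdaud and Sickel \cite{BS}. Theorem~\ref{thm:main}(iv) is a degeneracy of the same type. Its cause is different, since those Sobolev spaces contain unbounded functions and $BMV(H)$ does not.

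\section{M-variation on finite sets}\label{sec:finite}

We call $\vs\in\{-1,1\}^d$ a \emph{direction} and write $\vx\le_\vs\vy$ if $s_ix_i\le s_iy_i$ for all $i$. A real function is \emph{$\vs$-monotone} if it is nondecreasing for this order. An \emph{$\vs$-chain} is a set that is totally ordered by $\le_\vs$, and a \emph{grid} is a product of $d$ finite subsets of $\R$. We write $\osc=\sup-\inf$.

\begin{definition}[M-variation \cite{LS}]
For $U\subset\R^d$ and $f\colon U\to\R$ let
\[
\MVar(f;U)=\inf\Big\{\sum_\vs\osc_Uf_\vs\;\Big|\;f=\sum_\vs f_\vs,\ f_\vs\text{ is $\vs$-monotone on }U\Big\}.
\]
The space $BMV(U)$ consists of all $f$ with $\MVar(f;U)<\infty$. We omit $U$ if it is clear from the context.
\end{definition}

The M-variation is a seminorm that dominates the oscillation. On finite sets the infimum is attained. As in \cite{LS}, a bounded $\vs$-monotone function $a$ on $U$ has the $\vs$-monotone extension
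\begin{equation}\label{eq:ext}
E[a](\vx)=\sup\big(\{a(\vy)\;|\;\vy\in U,\ \vy\le_\vs\vx\}\cup\{\inf a\}\big),\qquad\vx\in\R^d.
\end{equation}
If $U$ is finite, we may mollify $E[a](\cdot+\delta\vs)$ for a small $\delta>0$. This gives a smooth $\vs$-monotone extension with the same oscillation that is constant near each point of $U$. We call it a \emph{smooth extension}.

\begin{lemma}\label{lem:grid}
$\MVar(f;H)$ is the supremum of $\MVar(f;S)$ over all grids $S\subset H$.
\end{lemma}
\begin{proof}
Suppose that the supremum $\lambda$ is finite and, without loss of generality, that $f(0)=0$. For a grid $S\ni0$ consider all tuples of functions $f_\vs\colon H\to[-\lambda,\lambda]$ whose restrictions to $S$ decompose $f$ with total oscillation at most $\lambda$. They form a nonempty compact set in the product topology, and this set shrinks as $S$ grows. A common element of all these sets shows $\MVar(f;H)\le\lambda$. The converse follows by restriction.
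\end{proof}

Let $G$ be a function on $U$ with values in a normed space. A real function $a$ is an \emph{$\vs$-control} of $G$ if
\[
\|G(\vy)-G(\vx)\|\le a(\vy)-a(\vx)\qquad\text{whenever }\vx\le_\vs\vy.
\]
We denote the infimum of $\osc a$ over all $\vs$-controls by $|G|_\vs$. Clearly $|G|_{-\vs}=|G|_\vs$. On a finite set, $|G|_\vs$ is the largest variation of $G$ along an $\vs$-chain: let $a(\vx)$ be the largest variation along chains ending at $\vx$. For any bilinear product of norm at most one,
\begin{equation}\label{eq:leibniz}
|GK|_\vs\le\|G\|_\infty|K|_\vs+\|K\|_\infty|G|_\vs.
\end{equation}
If $G$ is real, then $(G+a)/2$ and $(G-a)/2$ are monotone in the directions $\vs$ and $-\vs$. Hence
\begin{equation}\label{eq:jordan}
\MVar(G)\le|G|_\vs+\osc G,\qquad\text{and}\qquad\MVar(G)\le|G|_\vs\quad\text{if $U$ is a grid or $U=H$}.
\end{equation}
In the second case both oscillations are attained between the same two corners.

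The next lemma turns finite examples into continuous ones. The argument is standard for composition operators and goes back to Katznelson \cite{Ka}.

\begin{lemma}\label{lem:local}
Suppose that for every continuous $f\in BMV(H)$ the function $F\circ f$ agrees almost everywhere with an element of $BMV(H)$. Then for every $c\in\R$ there are $\delta,C>0$ such that for all finite $S\subset\R^d$ and all $f\colon S\to\R$,
\[
\|f-c\|_\infty+\MVar(f;S)\le\delta\quad\Longrightarrow\quad\MVar(F\circ f;S)\le C.
\]
\end{lemma}
\begin{proof}
Otherwise there are $f_n$ on finite sets $S_n$ with $\|f_n-c\|_\infty+\MVar(f_n)\le2^{-n}$ and $\MVar(F\circ f_n)\ge n$. After translations and dilations, the $S_n$ lie in disjoint open cubes $Q_n\subset H$. Smooth extensions of the monotone parts give an extension $g_n$ of $f_n-c$ with $\|g_n\|_\infty\le2^{-n}$ and $\MVar(g_n)\le2^{-n}$.

Let $\zeta_n$ be a product of $d$ one-dimensional bump functions such that $0\le\zeta_n\le1$, $\supp\zeta_n\subset Q_n$, $\zeta_n=1$ near $S_n$, and $|\zeta_n|_\vs\le2d$ for all $\vs$. By (\ref{eq:leibniz}) and (\ref{eq:jordan}), $\MVar(\zeta_ng_n;H)\le C_d2^{-n}$. Thus $f=c+\sum_n\zeta_ng_n$ is continuous and lies in $BMV(H)$.

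Let $v=F\circ f$ almost everywhere. For almost every small $\vy$ we have $v(\vx+\vy)=F(f_n(\vx))$ for all $\vx\in S_n$. Therefore $\MVar(v;H)\ge n$ for all $n$, a contradiction.
\end{proof}

\section{Products in dimension at most three}\label{sec:products}

Let $\mathbf 1_A$ and $\mathbf 1_B$ be monotone in two directions that differ only in the last coordinate. Let $Z$ be the union of all lines parallel to the last axis that meet $A\cap B$. Then
\[
\mathbf 1_{A\cap B}=\mathbf 1_{A\cap Z}+\mathbf 1_{B\cap Z}-\mathbf 1_Z,
\]
and each term on the right is monotone. We need a vector-valued version of this observation. We write $\|G\|_\vs=\|G\|_\infty+|G|_\vs$. Products refer to a bilinear map of norm at most one between normed spaces.

\begin{lemma}\label{lem:adjacent}
Let $G,K$ be functions on a grid, and let $\vs,\vs'$ differ in at most one coordinate. Then $GK=W+W'$ with $\|W\|_\vs+\|W'\|_{\vs'}\le9\|G\|_\vs\|K\|_{\vs'}$.
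\end{lemma}
\begin{proof}
For $\vs=\vs'$ this follows from (\ref{eq:leibniz}). Otherwise we may assume that $\vs=(1,\dots,1)$, $\vs'=(1,\dots,1,-1)$, the grid is $P\times\{0,\dots,N\}$, and $\|G\|_\vs=\|K\|_{\vs'}=1$. Let $a$ and $b$ be the respective controls, with values in $[0,1]$. Writing the last coordinate as an index, we set
\[
W_z=G_0K_0+\sum_{j=1}^z(G_j-G_{j-1})K_{j-1},\qquad W'_z=\sum_{j=1}^zG_j(K_j-K_{j-1}).
\]
Then $GK=W+W'$, $\|W\|_\infty\le2$ and $\|W'\|_\infty\le1$. Moreover,
\[
\|W_z-W_{z-1}\|\le a_z-a_{z-1},\qquad\|W'_z-W'_{z-1}\|\le b_{z-1}-b_z.
\]
Now let $p\le\tilde p$ in $P$. We mark values at $\tilde p$ by a tilde and write $\delta G=\tilde G-G$. Summation by parts gives
\begin{gather}
\delta W_z=(\delta G_z)K_z+R_z,\qquad\delta W'_z=\tilde G_z\,\delta K_z-R_z,\label{eq:parts}\\
R_z=\tilde G_0\,\delta K_0+\sum_{j=1}^z\Big[(\tilde G_j-\tilde G_{j-1})\,\delta K_{j-1}+(\delta G_j)(K_{j-1}-K_j)\Big].\notag
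\end{gather}
Let $w$ be defined like $W$, with $(a,b)$ in place of $(G,K)$. Then $0\le w_N\le1$, and all terms in the formula (\ref{eq:parts}) for $\delta w_N$ are nonnegative. Consequently,
\[
\|R_z\|\le\delta b_0+\sum_{j=1}^N\Big[(\tilde a_j-\tilde a_{j-1})\,\delta b_{j-1}+(\delta a_j)(b_{j-1}-b_j)\Big]\le\delta(b_0+w_N).
\]
The function $\varphi=b_0+w_N$ depends only on $p$ and takes values in $[0,2]$. We have shown that $a+\varphi$ is an $\vs$-control of $W$ and that $b+\varphi$ is an $\vs'$-control of $W'$. Hence $\|W\|_\vs\le5$ and $\|W'\|_{\vs'}\le4$.
\end{proof}

\begin{theorem}[Algebra property]\label{thm:algebra}
Let $d\le3$ and $f,g\in BMV(H)$. Then
\begin{equation}\label{eq:algebra}
\MVar(fg)\le\|f\|_\infty\MVar(g)+\|g\|_\infty\MVar(f)+36\MVar(f)\MVar(g).
\end{equation}
Moreover, every $F\in W^{4,\infty}_{\rm loc}(\R)$ acts on $BMV(H)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:grid} we may work on a grid. Let $\mathcal N(G)$ be the infimum of $\sum_\vs\|G_\vs\|_\vs$ over all decompositions $G=\sum_\vs G_\vs$. Since $d\le3$, for any two directions $\vs,\vs'$ one of $\pm\vs'$ differs from $\vs$ in at most one coordinate. Thus Lemma~\ref{lem:adjacent} yields
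\begin{equation}\label{eq:N}
\mathcal N(GK)\le9\,\mathcal N(G)\,\mathcal N(K).
\end{equation}
Real functions satisfy $\MVar\le\mathcal N$ by (\ref{eq:jordan}). They also satisfy $\mathcal N\le2\MVar$ if they vanish at some grid point $\vx_0$. Applying (\ref{eq:N}) to $f-f(\vx_0)$ and $g-g(\vx_0)$ proves (\ref{eq:algebra}).

As $f$ is bounded on $H$, we may assume $F\in W^{4,\infty}(\R)$. Grouping opposite directions, we write $f=g_1+\dots+g_4$ with $|g_k|_{\vs_k}\le\MVar(f)$ for suitable $\vs_k$. Let $V_0=C_b(\R)$ and $V_k=W^{k,\infty}(\R)$, normed by $\max_{j\le k}\|F^{(j)}\|_\infty$. The translation $T_\tau F=F(\cdot+\tau)$ maps $V_k$ to $V_{k-1}$ with $\|T_\tau\|\le1$ and $\|T_\tau-T_{\tau'}\|\le|\tau-\tau'|$. Hence the operator-valued function $T_{g_k}$ satisfies $\mathcal N(T_{g_k})\le1+\MVar(f)$. Since $F\circ f=(T_{g_1}T_{g_2}T_{g_3}T_{g_4}F)(0)$, three applications of (\ref{eq:N}) give
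\[
\MVar(F\circ f)\le9^3\,(1+\MVar(f))^4\,\|F\|_{V_4}.\qedhere
\]
\end{proof}

\section{Compositions in the plane}\label{sec:plane}

Throughout this section $d=2$, and $C$ denotes absolute constants.

\subsection{The lattice property}

We decompose $F$ into pieces, each of which varies on a single scale $r$. The following estimate allows us to sum the pieces, because the measure $\nu$ depends neither on $F$ nor on $r$.

\begin{proposition}\label{prop:key}
Let $S$ be a grid, let $\MVar(f;S)\le1$, and let $\Lambda$ be a linear functional on $\R^S$ with $|\Lambda(v)|\le\MVar(v;S)$ for all $v$. There is a Borel measure $\nu$ on $\R$ of mass $81$ such that for all $F\in C_b^\infty(\R)$ and $0<r\le1$,
\[
|\Lambda(F\circ f)|\le C\Big(\frac{\|F\|_\infty}r+\|F'\|_\infty+r\|F''\|_\infty\Big)\,\nu\big(\{\tau\;|\;\dist(\tau,\supp F)\le16r\}\big).
\]
\end{proposition}
\begin{proof}
\emph{Step 1: Two representations of $\Lambda$.} By (\ref{eq:jordan}) we have $\Lambda(v)\le|v|_{(1,1)}$. The right hand side is the maximum of the finitely many linear functionals
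\[
v\mapsto\sum_{e\in\gamma}\pm\big(v(e^+)-v(e^-)\big).
\]
Here $\gamma$ is an increasing lattice path between opposite corners of $S$, $e^\pm$ are the endpoints of the edge $e$, and the signs are arbitrary. By the separation theorem, $\Lambda$ is a convex combination of these functionals, with paths $\gamma_i$ and weights $\lambda_i$.

Let $X_0$ be the same combination of the signed tangent measures of the paths. Then $\Lambda(v|_S)=\int\nabla v\cdot\mathrm dX_0$ for smooth $v$. We prolong each $\gamma_i$ by two horizontal half-lines and set $b_0=\sum_i\lambda_i\mathbf 1_{\{\text{below }\gamma_i\}}$. Denoting components by superscripts, we have, as measures,
\[
|X_0^1|\le-\partial_yb_0,\qquad|X_0^2|\le\partial_xb_0.
\]
The direction $(1,-1)$ gives a second representing measure $Y_0$, carried by decreasing paths. The regions above these paths give a function $0\le a_0\le1$ with $|Y_0^1|\le\partial_ya_0$ and $|Y_0^2|\le\partial_xa_0$.

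Next, we take smooth extensions of an optimal decomposition $(f_\vs)$ of $f$, and we denote their sum again by $f$. Let $\kappa$ be an even nonnegative mollifier with small support, let $\epsilon>0$, and set
\begin{align*}
g&=f_{(1,1)}+f_{(-1,-1)},&a&=f_{(1,1)}-f_{(-1,-1)}+\kappa*a_0+\epsilon(x+y),&X&=\kappa*X_0,\\
h&=f_{(1,-1)}+f_{(-1,1)},&b&=f_{(1,-1)}-f_{(-1,1)}+\kappa*b_0+\epsilon(x-y),&Y&=\kappa*Y_0.
\end{align*}
The derivatives $a_x,a_y,b_x,-b_y$ are positive, and
\begin{equation}\label{eq:dom}
|g_x|,|Y^2|\le a_x,\qquad|g_y|,|Y^1|\le a_y,\qquad|h_x|,|X^2|\le b_x,\qquad|h_y|,|X^1|\le-b_y.
\end{equation}
As $f=g+h$ is constant near the points of $S$, we have $\Lambda(F\circ f)=\int X\cdot\nabla F(f)$. Furthermore, $X-Y$ is divergence free, so $X-Y=(\psi_y,-\psi_x)$ for a smooth function $\psi$. By (\ref{eq:dom}),
\begin{equation}\label{eq:psi}
|f_x|,|\psi_x|\le a_x+b_x,\qquad|f_y|,|\psi_y|\le a_y-b_y.
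\end{equation}

\emph{Step 2: Localization.} The map $\Phi=(a,b)$ is a proper local diffeomorphism, hence a diffeomorphism of $\R^2$. The pullback of Lebesgue measure is $\mu=J\dd x\dd y$, where $J=a_yb_x-a_xb_y>0$. For small $\epsilon$ the set $\Phi(\supp X)$ lies in a square of side $3$. Let $Q$ be the concentric square of side $9$. We define $\nu$ as the image under $f$ of the restriction of $\mu$ to $\Phi^{-1}(Q)$.

We normalize $\|F\|_\infty/r+\|F'\|_\infty+r\|F''\|_\infty=1$ and set $\Omega=\{\dist(f,\supp F)\le16r\}$. Fix $\chi\in C_c^\infty((-1,1))$ with $\sum_{i\in\mathbb Z}\chi(\cdot-i)=1$. For $i,j\in\mathbb Z$ let
\[
u=U(a,g,b,h)=\chi(a/r-i)\,\chi(b/r-j)\,F(g+h),\qquad D=\{|a-ir|\le2r,\ |b-jr|\le2r\}.
\]
The functions $u$ add up to $F(f)$, and each point lies in at most $25$ of the sets $D$. If $\supp u$ meets $\supp X$, then $\Phi(D)\subset Q$. It therefore suffices to prove, for fixed $i,j$,
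\begin{equation}\label{eq:cell}
\Big|\int X\cdot\nabla u\Big|\le C\mu(D\cap\Omega).
\end{equation}
We split $\nabla u=\alpha+\beta$, where
\[
\alpha=U_a\nabla a+U_g\nabla g,\qquad\beta=U_b\nabla b+U_h\nabla h,
\]
and set $\omega=\partial_x\alpha^2-\partial_y\alpha^1$. These three functions vanish outside the compact set
\[
D'=\{|a-ir|\le r,\ |b-jr|\le r,\ f\in\supp F\}\subset D\cap\Omega.
\]
The first derivatives of $U$ are bounded by $C$, and the second derivatives by $C/r$. By (\ref{eq:dom}), $|X\cdot\alpha|+|Y\cdot\beta|\le CJ$. In $\omega$ the terms containing $U_{aa}$, $U_{ag}$ and $U_{gg}$ cancel. Each remaining term contains the determinant of one of $\nabla a,\nabla g$ with one of $\nabla b,\nabla h$. Hence $|\omega|\le CJ/r$. Since $\int(X-Y)\cdot\beta=-\int(X-Y)\cdot\alpha=-\int\psi\omega$, we obtain
\begin{equation}\label{eq:reduce}
\Big|\int X\cdot\nabla u\Big|=\Big|\int X\cdot\alpha+\int Y\cdot\beta-\int\psi\omega\Big|\le C\mu(D')+\Big|\int\psi\omega\Big|.
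\end{equation}

\emph{Step 3: Cutting the cell.} The oscillation of $\psi$ on $D$ need not be of order $r$, so we cut $D$ further. The functions $a$ and $b$ are monotone along horizontal and vertical lines. Thus such lines meet $D$ in segments. By (\ref{eq:psi}), $f$ and $\psi$ vary by at most $8r$ on each of these segments.

Let $I(x)=\{y\;|\;(x,y)\in D\}$. The interior of $D$ is connected and contains $D'$. Its projection onto the $x$-axis therefore contains an interval $[x_0,x_*]$ with $D'\subset(x_0,x_*)\times\R$. We define
\[
x_{m+1}=\max\{x\in[x_m,x_*]\;|\;I(x)\cap I(x_m)\ne\emptyset\}.
\]
The interval $[x_0,x_*]$ is covered by the projections of finitely many open rectangles contained in $D$. Hence the sequence increases strictly and reaches $x_M=x_*$ after finitely many steps.

The piece $D_m=D\cap\{x_m\le x\le x_{m+1}\}$ contains a horizontal segment of full width. Every point of $D_m$ is joined to this segment vertically within $D$. Thus $\osc_{D_m}\psi\le24r$. Let $c_m$ be any value of $\psi$ on $D_m$. Then $|c_m-c_{m-1}|\le48r$. Since $\alpha^2+\beta^2=u_y$, we may define
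\[
k(x)=\int\alpha^2(x,y)\dd y=-\int\beta^2(x,y)\dd y.
\]
We have $\int_{D_m}\omega=k(x_{m+1})-k(x_m)$ and $k(x_0)=k(x_M)=0$. Replacing $\psi$ by $c_m$ on $D_m$ and summing by parts, we find
\begin{equation}\label{eq:abel}
\Big|\int\psi\omega\Big|\le C\mu(D')+48\sum_{m=1}^{M-1}r\,|k(x_m)|.
\end{equation}

\emph{Step 4: The contribution of the cuts.} Fix $m$ with $k(x_m)\ne0$. Let $A_m$ and $B_m$ be the ranges of $a$ and $b$ on the segment $\{x_m\}\times I(x_m)$. The two formulas for $k$ show $|k(x_m)|\le C\min\{|A_m|,|B_m|\}$. The segment meets both $D'$ and $\partial D$, so $\max\{|A_m|,|B_m|\}\ge r$. Therefore
\[
r\,|k(x_m)|\le C|A_m||B_m|=C\mu(R_m),\qquad R_m=\Phi^{-1}(A_m\times B_m)\subset D.
\]
Every $(x,y)\in R_m$ satisfies $y\in I(x_m)$. Indeed, if $y>\max I(x_m)$, then $a(x,y)>\max A_m$ for $x\ge x_m$ and $b(x,y)<\min B_m$ for $x\le x_m$. The case $y<\min I(x_m)$ is symmetric.

This has two consequences. First, each point of $R_m$ is joined to $D'$ by one horizontal and one vertical segment in $D$, so $R_m\subset\Omega$. Second, each point lies in at most two of the sets $R_m$, because $I(x_m)\cap I(x_{m'})=\emptyset$ for $m'\ge m+2$ by construction. Hence the sum in (\ref{eq:abel}) is at most $C\mu(D\cap\Omega)$. Together with (\ref{eq:reduce}) this proves (\ref{eq:cell}).
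\end{proof}

Recall that a function is Dini continuous if its modulus of continuity $\rho$ satisfies $\sum_{k\ge0}\rho(2^{-k})<\infty$.

\begin{theorem}[Lattice property]\label{thm:lattice}
Let $d=2$ and $f,g\in BMV(H)$. Then
\[
\MVar(|f|)\le C\MVar(f),\qquad\MVar(fg)\le C\big(\|f\|_\infty\MVar(g)+\|g\|_\infty\MVar(f)\big).
\]
Every convex function $F\colon\R\to\R$ acts on $BMV(H)$, and so does every $F$ with locally Dini continuous derivative.
\end{theorem}
\begin{proof}
By scaling we may assume $\MVar(f)\le1$. By Lemma~\ref{lem:grid} and the Hahn--Banach theorem, it suffices to bound $\Lambda(F\circ f)$ uniformly in $S$ and $\Lambda$ as in Proposition~\ref{prop:key}.

For the absolute value we may assume that $f$ changes sign, so that $|f|\le1$. Choose a smooth function $\theta$ supported in $\{1/2\le|\tau|\le2\}$ with $\sum_{k\ge0}\theta(2^k\tau)=1$ for $0<|\tau|\le1$. We apply Proposition~\ref{prop:key} to $|\tau|\theta(2^k\tau)$ with $r=2^{-k-6}$ and obtain
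\[
|\Lambda(|f|)|\le C\sum_{k\ge0}\nu\big(\{2^{-k-2}\le|\tau|\le2^{-k+2}\}\big)\le5C\nu(\R).
\]

On a compact interval $I$, a convex function $F$ is the sum of an affine function and $\frac12\int_I|\cdot-\tau|\dd F'(\tau)$. Minkowski's inequality on each grid shows that $F$ acts. For $F(\tau)=\tau^2$ it gives $\MVar(f^2)\le C\|f\|_\infty\MVar(f)$. The product estimate follows from $4fg=(f+g)^2-(f-g)^2$ after normalizing $\|f\|_\infty=\|g\|_\infty=1$.

In the Dini case we may assume that $F$ has compact support. Let $\rho$ be the modulus of continuity of $F'$, and let $F_k$ be the convolution of $F$ with an even mollifier at scale $2^{-k}$. Then
\[
\|(F_{k+1}-F_k)^{(l)}\|_\infty\le C2^{k(l-1)}\rho(2^{-k}),\qquad l=0,1,2.
\]
We apply Proposition~\ref{prop:key} to $F_0$ with $r=1$ and to $F_{k+1}-F_k$ with $r=2^{-k}$. This gives $|\Lambda(F\circ f)|\le C\|F\|_\infty+C\sum_k\rho(2^{-k})$.
\end{proof}

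\subsection{A continuously differentiable function that does not act}

By Theorem~\ref{thm:lattice}, $F$ acts if $F'$ has modulus of continuity $O(|\log\delta|^{-\gamma})$ with $\gamma>1$. The exponent cannot be lowered to $1$.

\begin{theorem}\label{thm:C1}
There is $F\in C^1(\R)$ whose derivative has modulus of continuity $O(|\log\delta|^{-1})$ and which does not act on $BMV([0,1]^2)$.
\end{theorem}

To \emph{juxtapose} finite sets along $\vs$ means to translate them so that each lies strictly beyond the previous one in every coordinate, in the direction $\vs$. We alternate juxtapositions along $(1,1)$ and $(1,-1)$. A similar series--parallel recursion defines the diamond graphs of metric geometry, see e.g.\ \cite{NR}.

\begin{proof}
\emph{Step 1: The function $F$.} For $k\ge0$ set
\[
q_k=2(k+1)^2,\qquad w_0=1,\qquad w_{k+1}=\frac{w_k}{q_k^2},\qquad\epsilon_k=\frac1{(k+2)\log(k+2)}.
\]
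Then $\sum1/q_k<1$, $\sum\epsilon_k=\infty$ and $|\log w_{k+1}|\le C/\epsilon_k$. The only interval of level $0$ is $[0,1]$. We divide each interval of level $k$ into $q_k^2/2$ pieces of length $2w_{k+1}$. The closed middle halves of these pieces are the intervals of level $k+1$.

Fix $\theta\in C_c^\infty((0,2))$ with mean zero and $\theta=1$ on $[1/2,3/2]$. Let $\theta_k$ be a rescaled copy of $\theta$ on each piece of each interval of level $k$, and zero elsewhere. We define $F$ as a primitive of
\[
F'=\sum_{k\ge0}(-1)^k\epsilon_k\theta_k.
\]
If $\theta_k(\tau)\ne0$, then $\theta_j(\tau)=1$ for all $j<k$. Thus the series is alternating apart from at most one term, and its tail from index $k$ is bounded by $C\epsilon_k$.

Let $w_{k+1}\le\delta\le w_k$ with $k\ge1$. Over a distance $\delta$, the terms with index at most $k-2$ change in total by at most $C\delta/w_{k-1}\le C\epsilon_k$. The remaining terms contribute at most $C\epsilon_k$ as well. Since $\epsilon_k\le C/|\log\delta|$, the function $F'$ has the stated modulus of continuity. Its mean over any interval of level $k$ is $\sigma_k=\sum_{j<k}(-1)^j\epsilon_j$.

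\emph{Step 2: Rows and blocks.} Fix $p<n$. Set $M_p=q_p$ and $M_k=q_{k-1}q_k$ for $k>p$, so that
\[
P_k:=M_p\cdots M_k=q_kw_p/w_k.
\]
With each interval $I$ of level $k\in\{p,\dots,n\}$ we associate two finite sets carrying a function $f$, its \emph{row} and its \emph{block}. The block consists of $M_k$ copies of the row, juxtaposed along $(1,-1)$. The row consists of the following items, juxtaposed along $(1,1)$:
\begin{itemize}
\item an \emph{entry} point, where $f=\min I$;
\item if $k<n$, two consecutive copies of the block of each interval $I'\subset I$ of level $k+1$, in the order of the intervals $I'$;
\item an \emph{exit} point, where $f=\max I$.
\end{itemize}
Let $S$ be the block of an interval $I_p$ of level $p$.

\emph{Step 3: $\MVar(f;S)\le3w_p$.} For $p\le k<n$ let $h_k$ equal $w_{k+1}/2$ on the first copy and $-w_{k+1}/2$ on the second copy in each pair of blocks of level $k+1$. Elsewhere let $h_k=0$.

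The shifted intervals $I'\mp w_{k+1}/2$ tile $I$ in increasing order, and different rows of a block are incomparable for $\le_{(1,1)}$. By downward induction, $f-\sum_{j\ge k}h_j$ is therefore $(1,1)$-monotone with values in $I$ on the block of each interval $I$ of level $k$.

A $(1,-1)$-chain meets at most one item of each row. Thus it meets at most $P_k$ blocks of level $k+1$, each in consecutive points. It follows that $|h_k|_{(1,-1)}\le P_kw_{k+1}=w_p/q_k$, and $\MVar(h_k)\le2w_p/q_k$ by (\ref{eq:jordan}). Summing over $k$ proves the claim.

\emph{Step 4: A lower bound for $N=\MVar(F\circ f;S)$.} Take an optimal decomposition and write $F\circ f=W+W'$. Here $W$ collects the directions $\pm(1,1)$ and $W'$ the directions $\pm(1,-1)$. For $A\subset S$ let $o(A)$ be the sum of the oscillations on $A$ of the two monotone parts of $W'$. The values of $o$ on the rows of a block add up to at most its value on the block.

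We select a row of $S$ with minimal $o$. In each block of the next level within this row we again select a row with minimal $o$, and so on. At level $k$ this selects $w_p/w_k$ rows, each with $o\le N/P_k$. Let $T_k(v)$ be the sum of $v(\text{exit})-v(\text{entry})$ over these rows. Then
\[
T_k(F\circ f)=w_p\sigma_k,\qquad|T_k(W')|\le N/q_k.
\]
A $(1,1)$-monotone function $v$ satisfies $\osc v\ge T_p(v)\ge\dots\ge T_n(v)\ge0$. Hence $\sum_k|T_k(W)-T_{k+1}(W)|\le N$, and
\[
w_p\sum_{k=p}^{n-1}\epsilon_k=\sum_{k=p}^{n-1}|T_k(F\circ f)-T_{k+1}(F\circ f)|\le N+2N\sum_k\frac1{q_k}\le3N.
\]

Finally, let the intervals $I_p$ be nested, with common point $c$, and choose $n=n(p)$ so large that the left hand side exceeds $p$. Then $\|f-c\|_\infty+\MVar(f)\le4w_p\to0$, while $N\to\infty$. By Lemma~\ref{lem:local}, $F$ does not act.
\end{proof}

\section{Limitations in dimension three and higher}\label{sec:limits}

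A lower bound on the M-variation has to account for all $2^d$ directions. We first show that unwanted directions can be removed by repeating a configuration along them.

\begin{lemma}[Removal of directions]\label{lem:remove}
Let $S_0\subset\R^d$ be finite, and let $\Sigma=-\Sigma$ be a nonempty set of directions. Let $[\cdot]$ be a seminorm on $\R^{S_0}$ such that $[v]\le\osc v$ whenever $v$ is monotone in a direction from $\Sigma$. Then there is a finite disjoint union $S$ of translates $S_0+\mathbf t$, $\mathbf t\in T$, such that the natural projection $S\to S_0$ preserves $\le_\vs$ for all $\vs\in\Sigma$, and
\[
\frac1{|T|}\sum_{\mathbf t\in T}[v(\cdot+\mathbf t)]\le\MVar(v;S)\qquad\text{for all }v\colon S\to\R.
\]
\end{lemma}
\begin{proof}
Let $\vs'\notin\Sigma$. As $[\cdot]$ vanishes on constants, there is $R\in\N$ with $[v]\le R\osc v$ for all $v$. We juxtapose $R$ copies of $S_0$ along $\vs'$ and average the seminorm over the copies. Points in different copies are comparable only in the directions $\pm\vs'$, so the projection preserves all other orders.

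If $v$ is monotone in one of the directions $\pm\vs'$, its oscillations on the copies add up to at most $\osc v$. Hence the averaged seminorm of $v$ is at most $\osc v$. For directions in $\Sigma$ the same bound is inherited from the copies. We repeat this step with $\Sigma\cup\{\pm\vs'\}$ until no direction is left. The triangle inequality completes the proof.
\end{proof}

For $\Psi\colon\{0,1\}^2\to\R$ we write $\square\Psi=\Psi(1,1)-\Psi(1,0)-\Psi(0,1)+\Psi(0,0)$.

\begin{proposition}\label{prop:lower}
Let either $d=3$, $m,n\in\N$ and $M=mn$, or $d\ge4$, $m=n=1$ and $M\in\N$ arbitrary. There are $G,K\colon H\to\{0,1\}$ with $\MVar(G)\le m$ and $\MVar(K)\le n$, and a finite set $S\subset H$, such that for all $\Psi$ and all $v\colon S\to\R$,
\begin{equation}\label{eq:lower}
\MVar(v;S)\ge\frac M2\Big(|\square\Psi|-4\max_S|v-\Psi(G,K)|\Big).
\end{equation}
\end{proposition}
\begin{proof}
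We use a zigzag in the plane and an averaged difference on it,
\[
Z=\{(l,e-2l)\;|\;l=1,\dots,M,\ e=0,1\},\qquad\Delta v=\frac1M\sum_{l=1}^M\big(v(l,1-2l)-v(l,-2l)\big).
\]
The label $e$ is a $(1,1)$-monotone function on $Z$, and $\Delta e=1$. On the other hand, $Z$ is a $(1,-1)$-chain in which the two points with the same $l$ are consecutive. Hence
\begin{equation}\label{eq:zigzag}
|\Delta v|\le\frac{\osc v}M\qquad\text{if $v$ is monotone in one of the directions }\pm(1,-1).
\end{equation}

\emph{The case $d=4$.} Let $Z^*,e^*,\Delta^*$ be obtained by reflecting the second coordinate. We set
\[
S_0=Z\times Z^*,\qquad[v]=\frac M2\,|(\Delta\otimes\Delta^*)v|,\qquad\Sigma=\{\pm(1,1,1,1),\ \pm(1,-1,1,-1)\}.
\]
The hypothesis of Lemma~\ref{lem:remove} follows from (\ref{eq:zigzag}). We apply it to $\Delta^*$ for the first pair of directions and to $\Delta$ for the second. The function $a=e$ is $(1,1,1,1)$-monotone, and $b=e^*$ is $(1,-1,1,-1)$-monotone.

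\emph{The case $d=3$.} Let $S_0$ be the union of the zigzags
\[
Z_{ij}=\{i(n+1)+j\}\times\big(Z+(0,2Mi)\big),\qquad i=1,\dots,m,\quad j=0,\dots,n.
\]
Let $\Delta_{ij}$ denote $\Delta$ on $Z_{ij}$. We set
\[
[v]=\frac12\sum_{i=1}^m\sum_{j=1}^n|\Delta_{ij}v-\Delta_{i,j-1}v|,\qquad\Sigma=\{\pm(1,1,1),\ \pm(1,1,-1)\}.
\]
For the directions $\pm(1,1,-1)$, (\ref{eq:zigzag}) gives $[v]\le mn\osc v/M=\osc v$. For fixed $l$ and $e$, the corresponding points of all $Z_{ij}$ form a $(1,1,1)$-chain, ordered lexicographically in $(i,j)$. The seminorm $[v]$ is at most the mean variation of $v$ along these $2M$ chains. Thus $[v]\le\osc v$ for the directions $\pm(1,1,1)$ as well.

The function $a=i+e$ is $(1,1,1)$-monotone. The function $b=j$ is $(1,1,-1)$-monotone, since increasing $i$ strictly increases both the first and the third coordinate.

\emph{Conclusion.} In both cases $a$ and $b$ are integer valued, with oscillations $m$ and $n$. Lemma~\ref{lem:remove} yields a set $S$ on which their lifts remain monotone. We rescale $S$ into $H$, extend $a$ and $b$ by (\ref{eq:ext}), and set $G=a\bmod2$ and $K=b\bmod2$. Up to a constant, $G$ is a signed sum of $m$ monotone indicator functions, so $\MVar(G)\le m$. Likewise $\MVar(K)\le n$.

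On each translate of $S_0$, the mixed differences appearing in $[\cdot]$ take the value $\pm\square\Psi$ on $\Psi(G,K)$. They have norm $4$ with respect to the maximum norm. This proves (\ref{eq:lower}). For $d>4$ we place the four-dimensional example in a face of $H$ and let $G,K$ be independent of the other variables.
\end{proof}

\begin{theorem}[Necessary conditions]\label{thm:necessary}
Suppose that $F$ acts on $BMV(H)$, or only that it satisfies the assumption of Lemma~\ref{lem:local}. If $d=3$, then $F\in W^{2,\infty}_{\rm loc}(\R)$. If $d\ge4$, then $F$ is affine.
\end{theorem}
\begin{proof}
Fix $c\in\R$ and take $\delta,C$ from Lemma~\ref{lem:local}. Let $|\tau-c|\le\delta/2$, $0<h\le\delta/8$ and $k=\lfloor\delta/(8h)\rfloor\ge\delta/(16h)$.

First let $f$ alternate between $\tau$ and $\tau+h$ on $k+1$ points of a coordinate axis. There the M-variation is the usual variation, so $k|F(\tau+h)-F(\tau)|\le C$. Thus $F$ is continuous near $c$.

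Next let $f=\tau+h(G+K)$, with $G,K$ from Proposition~\ref{prop:lower} and with $m=n=k$ if $d=3$. Then $\|f-c\|_\infty+\MVar(f)\le\delta/2+4kh\le\delta$. By (\ref{eq:lower}),
\[
|F(\tau+2h)-2F(\tau+h)+F(\tau)|\le\frac{2C}M.
\]
For $d=3$ we have $M=k^2$, so the second difference quotients of $F$ are bounded near $c$. They converge to $F''$ in the sense of distributions, hence $F''$ is bounded near $c$. For $d\ge4$ we let $M\to\infty$ and find $F''=0$ near $c$. As $c$ was arbitrary, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and of the bounds on $\Pi_d$]
The case $d=1$ is classical. The remaining positive statements are Theorems~\ref{thm:algebra} and \ref{thm:lattice}. Theorem~\ref{thm:C1} gives the negative part of (i) for $d=2$. By Theorem~\ref{thm:necessary}, the absolute value does not act for $d\ge3$, and no nonaffine function acts for $d\ge4$. In particular, the square does not act for $d\ge4$.

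Taking one factor constant shows $\Pi_d(m,n)\ge\max\{m,n\}$. For $d\le2$, the bound $\Pi_d(m,n)\le C(m+n)$ follows from (\ref{eq:leibniz}) and Theorem~\ref{thm:lattice}. Finally, (\ref{eq:algebra}) and (\ref{eq:lower}) with $v=GK$ give $mn/2\le\Pi_3(m,n)\le38mn$, and $\Pi_d(1,1)=\infty$ for $d\ge4$.
\end{proof}

\section{Application to conservation laws and EVNNs}\label{sec:appl}

For a conservation law, $d$ is the number of space dimensions plus one. In one space dimension, let $u\in BMV$, $F\in C^2$, $S$ convex and $Q'=F'S'$. Then $F(u)$, $S(u)$ and $Q(u)$ belong to $BMV$ by Theorem~\ref{thm:lattice}, since $F$, $S$ and $Q$ are differences of convex functions. In two space dimensions smooth fluxes still preserve $BMV$, but no Kruzhkov entropy does. In three space dimensions no nonaffine flux does. This does not affect the results of \cite{LS}, which need a bound on the M-variation of the network only.

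We close by translating our results to networks. We consider EVNNs of type (A) from \cite{LS} with the activation function $\tanh$. These are sums of subnetworks $\eta_i(s_{i,1}x_1,\dots,s_{i,d}x_d)$ with nonnegative weights and signs $s_{i,j}\in\{-1,1\}$. The estimated M-variation $\EMVar(\eta)\ge\MVar(\eta)$ is the sum of the oscillations of these summands on $H$. By \cite[Theorem 3.6]{LS}, every continuous $f\in BMV(H)$ is a uniform limit of such networks with $\EMVar\le\MVar(f)$.

\begin{corollary}
\begin{enumerate}[(i)]
\item If $d=2$ and $\eta$ is an EVNN, then $|\eta|$ is a uniform limit of EVNNs whose estimated M-variation is at most $C\EMVar(\eta)$.
\item If $d\le3$ and $\eta$ is an EVNN, then $\eta^2$ is a uniform limit of EVNNs whose estimated M-variation is at most $2\|\eta\|_\infty\EMVar(\eta)+36\EMVar(\eta)^2$.
\item If $d\ge4$, then for every $R$ there is an EVNN $\eta$ with $\EMVar(\eta)\le2$ such that every EVNN $\tilde\eta$ with $\|\tilde\eta-\eta^2\|_\infty\le1/4$ satisfies $\EMVar(\tilde\eta)\ge R$, regardless of its width and depth.
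\end{enumerate}
\end{corollary}
\begin{proof}
Parts (i) and (ii) follow from the approximation theorem together with Theorems~\ref{thm:lattice} and \ref{thm:algebra}. For (iii) we take $G,K,S$ from Proposition~\ref{prop:lower} with $M\ge4R$. Smooth extensions of the monotone functions $G|_S$ and $K|_S$ have a sum of M-variation at most $2$. Hence there is an EVNN $\eta$ with $\EMVar(\eta)\le2$ and $|\eta^2-(G+K)^2|\le1/8$ on $S$. By (\ref{eq:lower}),
\[
\EMVar(\tilde\eta)\ge\MVar(\tilde\eta;S)\ge\frac M2\Big(2-4\cdot\frac38\Big)\ge R.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{AC} C.~R. Adams and J.~A. Clarkson. Properties of functions $f(x,y)$ of bounded variation. \emph{Trans. Amer. Math. Soc.} 36 (1934), 711--730.
\bibitem{APST} C.~Aistleitner, F.~Pausinger, A.~M. Svane and R.~F. Tichy. On functions of bounded variation. \emph{Math. Proc. Cambridge Philos. Soc.} 162 (2017), 405--418. arXiv:1510.04522.
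\bibitem{BO} K.~Basu and A.~B. Owen. Transformations and Hardy--Krause variation. \emph{SIAM J. Numer. Anal.} 54 (2016), 1946--1966. arXiv:1512.02713.
\bibitem{BT} M.~Bl\"umlinger and R.~F. Tichy. Topological algebras of functions of bounded variation I. \emph{Manuscripta Math.} 65 (1989), 245--255.
\bibitem{BS} G.~Bourdaud and W.~Sickel. Composition operators on function spaces with fractional order of smoothness. \emph{RIMS K\^oky\^uroku Bessatsu} B26 (2011), 93--132.
\bibitem{Da} B.~E.~J. Dahlberg. A note on Sobolev spaces. \emph{Proc. Sympos. Pure Math.} 35, Part 1 (1979), 183--185.
\bibitem{Jo} M.~Josephy. Composing functions of bounded variation. \emph{Proc. Amer. Math. Soc.} 83 (1981), 354--356.
\bibitem{Ka} Y.~Katznelson. Sur les fonctions op\'erant sur l'alg\`ebre des s\'eries de Fourier absolument convergentes. \emph{C. R. Acad. Sci. Paris} 247 (1958), 404--406.
\bibitem{LS} M.~Luk\'a\v cov\'a-Medvi\v dov\'a and S.~Schneider. Estimatable variation neural networks and their application to scalar hyperbolic conservation laws. arXiv:2409.08909, revised version.
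\bibitem{NR} I.~Newman and Y.~Rabinovich. A lower bound on the distortion of embedding planar metrics into Euclidean space. \emph{Discrete Comput. Geom.} 29 (2003), 77--81.
\bibitem{PS} F.~Pausinger and A.~M. Svane. A Koksma--Hlawka inequality for general discrepancy systems. \emph{J. Complexity} 31 (2015), 773--797.
\end{thebibliography}

\end{document}
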